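# SUCCESSIVE APPROXIMATION OF VARIATIONAL INEQUALITIES IN DUALS OF SEPARABLE BANACH SPACES AND ROSENTHAL'S $\ell_1$ DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y$ be a separable Banach space. We consider variational inequalities with $Y$-valued operators on weak\* compact convex subsets of $Y^*$, and deterministic schemes which work in well-ordered rounds of countably many evaluations. For bounded continuous monotone operators, we prove that one countable ordinal bounds the number of rounds needed on all such sets if and only if $Y$ contains no copy of $\ell_1$. The least bound is $1$ if $Y^*$ is separable and is infinite otherwise, and among spaces without $\ell_1$ it takes arbitrarily large countable values. Continuous gradients of convex functions always need only one round. If $Y$ contains no $\ell_1$ and the set has interior points, a countable bound also holds for all lower hemicontinuous pseudomonotone multifunctions. We further show that, in any dual space, every continuous monotone operator into the predual has a solvable variational inequality on a given nonempty set if and only if that set is convex and weak\* compact.

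**Key words:** *variational inequalities, pseudomonotone multifunctions, nonreflexive Banach spaces, successive approximation, Rosenthal's theorem, weak Radon–Nikodým sets*

**Mathematics Subject Classification:** *49J40, 47J20, 47H05, 46B22*

## 1 Introduction

The theorem of Browder [2] and of Hartman and Stampacchia [16] solves hemicontinuous monotone variational inequalities on bounded closed convex subsets of reflexive spaces. For a nonreflexive space $X$, Chang, Lee and Chen [4] placed the constraint set in $X^{**}$ and let the operator take values in $X^*$. Chen [5] treated semimonotone mappings in this setting, and Fang and Huang [13] treated relaxed $\eta$-$\alpha$ semimonotone mappings. Ceng, Ansari and Yao [3] then considered pseudomonotone multifunctions by finite-dimensional successive approximation: they solve the problem on every finite-dimensional section and take a weak\* cluster point of the resulting net.

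This procedure uses the values of the operator at all points. An approximation method should use only countably many of them. Convergent methods are well known in Euclidean, Hilbert and uniformly convex smooth spaces; see for instance [6, 9, 17]. In a dual space there is an additional difficulty. The approximations converge weak\*, while the operator is continuous only in norm, so the limit may lie far from every point examined and may fail to be a solution. One can then evaluate the operator near the limit and start again. How often must this be repeated?

In this paper we answer the question for duals of separable spaces $Y$. A deterministic scheme works in well-ordered rounds, and in each round it evaluates the operator at countably many points of the constraint set $K$. Let $\lambda(K)$ be the least number of rounds that suffices for all bounded continuous monotone operators $T:K\to Y$. Let $\Lambda(Y)$ be the supremum of $\lambda(K)$ over the weak\* compact convex sets $K\subseteq Y^*$. We prove in Theorem 4.4 that

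$$
\begin{array}{ll}
\Lambda(Y)=1 & \text{if } Y^* \text{ is separable},\\
\omega\le\Lambda(Y)<\omega_1 & \text{if } Y^* \text{ is nonseparable and } Y \text{ contains no copy of } \ell_1,\\
\Lambda(Y)=\omega_1 & \text{if } Y \text{ contains a copy of } \ell_1,
\end{array}
$$

and that the values in the second case are unbounded in $\omega_1$. Theorem 4.3 is the corresponding result for an individual set. When $Y$ contains no $\ell_1$ and $K$ has interior points, a countable bound also holds for lower hemicontinuous pseudomonotone multifunctions, bounded or not (Theorem 3.6). On the probability measures on $[0,1]$ no countable ordinal suffices (Theorem 4.5). None of these difficulties occurs for continuous gradients of convex functions, which always need one round (Proposition 3.2).

The lower bounds rest on a construction of continuous monotone operators from $Y^*$ into $Y$. It needs no separability, and it also shows that convexity and weak\* compactness of $K$ are necessary in the existence theorem (Theorem 2.6).

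Several ideas come from elsewhere. Answering a method adversarially with maxima of affine functions is due to Nemirovski and Yudin [23], and rounds of parallel evaluations were counted by Nemirovski [21]. The triangular identity in Lemma 2.5 is the one behind Gossez's operator [15]. Lemma 3.4 combines Bourgain's use of well-founded trees [1] with his use of convex combinations of slices in spaces without $\ell_1$; see [14]. The averaging in Theorem 3.5 is an accuracy certificate in the sense of [22], and cuts at auxiliary points, as in Theorem 3.6, are familiar from combined relaxation methods [19]. For infinite games which characterize the Radon–Nikodým property, see [8].

All spaces are real. We write $\langle y,x\rangle$ for the value of $x\in Y^*$ at $y\in Y$, $B_Y$ for the closed unit ball, and $2^Y$ for the family of nonempty subsets of $Y$. Continuity of operators refers to the norm topologies. The first infinite and first uncountable ordinals are $\omega$ and $\omega_1$.

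## 2 Variational Inequalities in Dual Banach Spaces

In this section $Y$ is an arbitrary Banach space. For a nonempty set $K\subseteq Y^*$ and $T:K\to 2^Y$, consider the problem

$$
\text{(VIP)}\qquad\text{find } \hat x\in K \text{ and } \hat\xi\in T(\hat x) \text{ such that } \langle\hat\xi,v-\hat x\rangle\ge0,\quad\forall v\in K.
$$

We call $\hat x$ a solution. For $Y=X^*$ this is problem (3.1) of [3] with $A(\zeta,\xi)=\xi$, $\eta(y,x)=y-x$, $f=0$ and $T(x)=H(x,V(x))$.

We shall need two results from Banach space theory.

**Lemma 2.1 (Rosenthal [25]).** (a) *Suppose that a uniformly bounded sequence of real functions on a set $S$ has no pointwise convergent subsequence. Then there are a subsequence $(h_n)$ and numbers $a<b$ such that, for any disjoint finite sets $I,J\subseteq\mathbb N$, some $x\in S$ satisfies $h_n(x)>b$ for $n\in I$ and $h_n(x)<a$ for $n\in J$.*

(b) *A Banach space contains no isomorphic copy of $\ell_1$ if and only if each of its bounded sequences has a weakly Cauchy subsequence.*

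**Lemma 2.2 ([24, 26]).** *Let $(h_n)$ be a bounded sequence in a Banach space $Z$, every subsequence of which has a weakly Cauchy subsequence. Then the operator $\ell_1\to Z$ which sends the $n$th unit vector to $h_n$ factors through a Banach space containing no copy of $\ell_1$.*

Indeed, the closed absolutely convex hull of $\{h_n\}$ is weakly precompact [26], so the factorization theorem of [24], which is based on [7], applies.

**Definition 2.3.** Let $K$ be convex. A multifunction $T:K\to2^Y$ is called

(i) *monotone* if $\langle\xi-\zeta,x-v\rangle\ge0$ whenever $\xi\in T(x)$ and $\zeta\in T(v)$;

(ii) *pseudomonotone* if $\langle\xi,v-x\rangle\ge0$ for some $\xi\in T(x)$ implies $\langle\zeta,v-x\rangle\ge0$ for all $\zeta\in T(v)$;

(iii) *lower hemicontinuous* if for all $x,v\in K$ and $\xi\in T(x)$ there are $\xi_s\in T(x+s(v-x))$, $0<s\le1$, which converge weakly to $\xi$ as $s\to0^+$;

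(iv) *bounded* if $T(K)$ is bounded.

Condition (iii) holds for hemicontinuous single-valued operators and for the $\widetilde H$-hemicontinuous multifunctions of [3]. Condition (ii) is equivalent to

$$
\langle\zeta,x-v\rangle>0 \text{ for some } \zeta\in T(v)\ \Longrightarrow\ \langle\xi,x-v\rangle>0 \text{ for all } \xi\in T(x).\tag{2.1}
$$

The next lemma is classical.

**Lemma 2.4.** *Let $K$ be nonempty, convex and weak\* compact, and let $T:K\to2^Y$ be pseudomonotone and lower hemicontinuous. Then the solution set of* (VIP) *is nonempty and equals*

$$
M=\{x\in K:\langle\zeta,v-x\rangle\ge0,\ \forall v\in K,\ \zeta\in T(v)\}.
$$

*Proof.* Solutions belong to $M$ by pseudomonotonicity. If $x\in M$, $\xi\in T(x)$ and $v\in K$, then the elements $\xi_s$ of (iii) satisfy $\langle\xi_s,v-x\rangle\ge0$. Hence $\langle\xi,v-x\rangle\ge0$.

The sets $M_v=\{x\in K:\langle\zeta,v-x\rangle\ge0,\ \forall\zeta\in T(v)\}$ are weak\* compact. Suppose that a convex combination $x$ of $v_1,\dots,v_n$ belongs to no $M_{v_i}$. By (2.1), any $\xi\in T(x)$ satisfies $\langle\xi,x-v_i\rangle>0$ for all $i$, which is impossible. Thus $M=\bigcap_vM_v\ne\emptyset$ by Fan's KKM lemma [12]. □

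We now construct the operators used in all our negative results. A *list* is a family of affine functions $\ell_\gamma(x)=\langle y_\gamma,x\rangle+b_\gamma$ on $Y^*$, indexed by the ordinals $\gamma<\kappa$, such that $y_\gamma\in Y$, $\|y_\gamma\|\le L$ for some constant $L$, and $\sup_\gamma b_\gamma<\infty$. Put

$$
m_\gamma(x)=\sup\big(\{0\}\cup\{\ell_\beta(x):\beta<\gamma\}\big),\qquad m=m_\kappa,\qquad a_\gamma=m_{\gamma+1}-m_\gamma .
$$

Thus $a_\gamma(x)\ge0$ is the amount by which $\ell_\gamma(x)$ exceeds the previous record. Each $m_\gamma$ is $L$-Lipschitz, and transfinite induction gives $\sum_{\beta<\gamma}a_\beta=m_\gamma$. The *record operator* of the list is

$$
R:Y^*\to Y,\qquad Rx=\sum_{\gamma<\kappa}a_\gamma(x)\,y_\gamma .
$$

The series converges absolutely, and $\|Rx\|\le Lm(x)$.

Suppose that $m(w)=0$ and $c>0$. To *close the list at $w$ with weight $c$* means to append the functions $c\langle y,x-w\rangle$, $y\in B_Y$, in some well-order.

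**Lemma 2.5.** (a) *The record operator is continuous, and*

$$
\langle Rx-Rx',x-x'\rangle\ge\tfrac12\big(m(x)-m(x')\big)^2,\quad\forall x,x'\in Y^*.\tag{2.2}
$$

(b) *Appending functions whose values at a point $q$ are at most $m(q)$ does not change $Rq$.*

(c) *The record operator $T_w$ of the list closed at $w$ with weight $c$ satisfies*

$$
\langle T_wx,x-w\rangle\ge\tfrac12c^2\|x-w\|^2,\qquad\|T_wx\|\le\max\{L,c\}^2\|x-w\|.\tag{2.3}
$$

*In particular, $w$ is the only solution of* (VIP) *for $T_w$ on any set containing $w$.*

*Proof.* (a) For a finite set $J$ of indices,

$$
\sum_\gamma|a_\gamma(x)-a_\gamma(x')|\le\sum_{J}|a_\gamma(x)-a_\gamma(x')|+\Big(m(x)-\sum_Ja_\gamma(x)\Big)+\Big(m(x')-\sum_Ja_\gamma(x')\Big).
$$

As $x'\to x$, the right-hand side tends to $2(m(x)-\sum_Ja_\gamma(x))$, which is arbitrarily small for suitable $J$. Hence $R$ is continuous.

Put $e_\gamma=m_{\gamma+1}-\ell_\gamma$. Then $e_\gamma\ge0$ and $a_\gamma e_\gamma=0$. With $d_\gamma=a_\gamma(x)-a_\gamma(x')$, it follows that $d_\gamma(e_\gamma(x)-e_\gamma(x'))\le0$. Therefore

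$$
d_\gamma\langle y_\gamma,x-x'\rangle\ge d_\gamma\big(m_{\gamma+1}(x)-m_{\gamma+1}(x')\big)=d_\gamma\sum_{\beta\le\gamma}d_\beta .
$$

The family $(d_\gamma)$ is absolutely summable, so

$$
\langle Rx-Rx',x-x'\rangle\ge\sum_{\beta\le\gamma}d_\beta d_\gamma=\tfrac12\Big(\sum_\gamma d_\gamma\Big)^2+\tfrac12\sum_\gamma d_\gamma^2 .
$$

This proves (2.2).

(b) The new coefficients $a_\gamma(q)$ vanish.

(c) For the closed list, $m(w)=0$ and $c\|x-w\|\le m(x)\le\max\{L,c\}\|x-w\|$. Thus $T_ww=0$, and (2.3) follows from (2.2) and the bound on the record operator. A solution $x$ satisfies $\langle T_wx,w-x\rangle\ge0$, so $x=w$. □

**Theorem 2.6.** *Let $Y$ be a Banach space and let $K$ be any nonempty subset of $Y^*$. The following are equivalent:*

(i) (VIP) *has a solution on $K$ for every continuous monotone operator $T:Y^*\to Y$;*

(ii) *$K$ is convex and weak\* compact.*

*Proof.* Lemma 2.4 shows that (ii) implies (i). Assume (i). Constant operators show that every $y\in Y$ is bounded below on $K$, so $K$ is bounded by the uniform boundedness principle.

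Let $w$ belong to the weak\* closed convex hull of $K$. Close the empty list at $w$ with weight $1$, and let $x\in K$ be a solution for $T_w$. Since $T_wx\in Y$, the inequality $\langle T_wx,v-x\rangle\ge0$ extends from $v\in K$ to $v=w$. By (2.3), $w=x\in K$. □

**Remark 2.7.** For closed convex subsets of a Banach space, constant operators already detect weak compactness, by James's theorem [18]. They do not detect weak\* compactness: for uncountable $\Gamma$, every element of $\ell_1(\Gamma)$ attains its minimum on the countably supported part of $B_{\ell_\infty(\Gamma)}$. A different converse, concerning linear operators in Hilbert space, is due to Ernst and Théra [11].

The word "closed" in [3, Theorem 3.2] must be read as "weak\* closed". For example, the constant operator $(2^{-n})\in\ell_1$ has no solution on $B_{c_0}\subseteq\ell_\infty$.

## 3 Successive Approximation on Weak Radon–Nikodým Sets

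From now on $Y$ is separable and $K\subseteq Y^*$ is nonempty, convex and weak\* compact. Such sets are weak\* metrizable. For each of them, say $C$, we fix a countable weak\* dense subset $D(C)\subseteq C$ which is closed under taking midpoints. We put $D(\emptyset)=\emptyset$.

**Definition 3.1.** Let $\theta\ge1$ be an ordinal. A *scheme of length $\theta$* on $K$ is a deterministic rule of the following kind. In each round $\beta<\theta$ it names a countable set $Q_\beta\subseteq K$, depending on all earlier answers, and receives an answer $\tau(q)\in Y$ for each $q\in Q_\beta$. After all rounds it names a point $\hat x\in K$, depending on all the answers.

The scheme *solves* $T:K\to2^Y$ if $\hat x$ is a solution of (VIP) whenever $\tau$ is a selection of $T$. We denote by $\lambda(K)$ the least length of a scheme which solves all bounded continuous monotone operators $T:K\to Y$.

Only evaluations of $T$ are counted; no computability is required of the rule. If $T$ is continuous, one round can reveal $T$ on any norm separable subset of $K$, for instance on a whole sequence of finite-dimensional sections. Any deterministic iterative or adaptive Galerkin method which uses only such information, followed by passage to a weak\* cluster point, is a scheme of length $\omega$.

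**Proposition 3.2.** (a) *Always $\lambda(K)\le\omega_1$.*

(b) *If $K$ is norm separable, then $\lambda(K)=1$.*

(c) *For every $K$, a scheme of length $1$ solves all continuous $T:K\to Y$ for which there is $\varphi:K\to\mathbb R$ with $\varphi(v)\ge\varphi(x)+\langle Tx,v-x\rangle$ for all $x,v\in K$.*

*Proof.* (a) Let $C_\beta$ consist of the $x\in K$ with $\langle Tq,q-x\rangle\ge0$ for all $q$ asked before round $\beta$. It is nonempty by Lemma 2.4. Choose $x_\beta\in C_\beta$, and ask for the values at $x_\beta$ and at $x_\beta+(v-x_\beta)/j$ for $v\in D(K)$ and $j\in\mathbb N$.

If $x_\beta$ is not a solution, then $\langle Tx_\beta,v-x_\beta\rangle<0$ for some $v\in D(K)$, and continuity gives $x_\beta\notin C_{\beta+1}$. A strictly decreasing transfinite sequence of closed subsets of a compact metric space is countable. So some $x_\beta$ with $\beta<\omega_1$ is a solution, and the scheme recognizes it from $Tx_\beta$.

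(b) Ask on a countable norm dense set. The answers determine $T$.

(c) Ask on $D(K)$. Its norm closure $S$ is convex and complete. The function $\varphi$ is lower semicontinuous and bounded below, and $T$ is monotone. Given $\varepsilon>0$, Ekeland's principle [10] provides $w\in S$ with $\varphi(v)\ge\varphi(w)-\varepsilon\|v-w\|$ on $S$. For $v\in S$ and $w_s=w+s(v-w)$,

$$
\langle Tw_s,v-w\rangle\ge\frac{\varphi(w_s)-\varphi(w)}{s}\ge-\varepsilon\operatorname{diam}K .
$$

Let $s\to0^+$. By weak\* density, $\langle Tw,v-w\rangle\ge-\varepsilon\operatorname{diam}K$ for all $v\in K$.

Hence the norm continuous function $G(x)=\max_{v\in K}\langle Tx,x-v\rangle$ has infimum $0$ on $D(K)$. Choose $q_k\in D(K)$ with $G(q_k)\to0$. Since $\langle Tv,q_k-v\rangle\le G(q_k)$ for all $v\in K$, every weak\* cluster point of $(q_k)$ belongs to $M$. □

**Definition 3.3.** (i) We call $K$ a *weak Radon–Nikodým set* if every bounded sequence in $Y$ has a subsequence which converges pointwise on $K$.

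(ii) For $\varepsilon>0$, an *$\varepsilon$-chain of length $\theta$* in $K$ is a decreasing family $(C_\beta)_{\beta\le\theta}$ of nonempty weak\* compact convex subsets of $K$ such that

$$
\|x-z\|\ge\varepsilon,\quad\forall\beta<\theta,\ x\in D(C_\beta),\ z\in C_{\beta+1}.
$$

For the measure-theoretic origin of the name in (i), see [24]. By Lemma 2.1(b), $B_{Y^*}$ is a weak Radon–Nikodým set exactly when $Y$ contains no $\ell_1$.

**Lemma 3.4.** *If $K$ is a weak Radon–Nikodým set, there is a countable ordinal $\rho$ such that $K$ contains no $\varepsilon$-chain of length $\rho$ for any $\varepsilon>0$.*

*Proof.* Fix $\varepsilon>0$, a countable dense set $Y_0\subseteq B_Y$, and a countable base of nonempty sets for the weak\* topology of $K$ which includes $K$.

A *configuration of order $n\ge0$* consists of $y_1,\dots,y_n\in Y_0$ and basic sets $U_s$, indexed by the binary words $s$ of length $|s|\le n$. We require that $U_\emptyset=K$, that the weak\* closures of $U_{s0}$ and $U_{s1}$ lie in $U_s$ for $|s|<n$, and that for $1\le k\le n$:

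(C1) the oscillation of $y_k$ on $U_s$ is less than $1/k$ whenever $|s|=k$;

(C2) $2^{1-k}\sum_{|s|=k-1}\big(\inf_{U_{s0}}y_k-\inf_{U_{s1}}y_k\big)>\varepsilon/2$.

The configurations form a countable tree under extension.

First we show that this tree has no infinite branch. Suppose that it has one. Give $\Delta=\{0,1\}^{\mathbb N}$ the fair product measure, and put

$$
g_k(\sigma)=\inf_{U_{\sigma|k}}y_k,\qquad r_k(\sigma)=(-1)^{\sigma_k},
$$

where $\sigma|k$ denotes the first $k$ digits of $\sigma$. By (C2), $\int g_kr_k>\varepsilon/4$. For $j<k$ we have $\int g_jr_k=0$. Thus $\|g_k-g_j\|_{L^1}>\varepsilon/4$ for $j<k$.

By compactness, for each $\sigma$ there is $p(\sigma)\in\bigcap_kU_{\sigma|k}$, and (C1) gives $|g_k(\sigma)-\langle y_k,p(\sigma)\rangle|\le1/k$. A subsequence of $(y_k)$ converges pointwise on $K$. The corresponding subsequence of the uniformly bounded sequence $(g_k)$ then converges pointwise, hence in $L^1$. This is a contradiction.

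Consequently each configuration $c$ has a rank

$$
\operatorname{rk}(c)=\sup\{\operatorname{rk}(c')+1:c'\text{ is an immediate extension of }c\},
$$

and this rank is countable because the tree is countable.

Now let $(C_\beta)_{\beta\le\theta}$ be an $\varepsilon$-chain. We claim that $\operatorname{rk}(c)\ge\beta$ whenever $c$ has order $n$ and each of its sets $U_s$ with $|s|=n$ meets $C_\beta$. We use induction on $\beta$.

Let $\gamma<\beta$. Each of these sets $U_s$ meets $C_{\gamma+1}$ and $C_\gamma$, so we can choose

$$
x_s\in U_s\cap D(C_\gamma),\qquad z_s\in U_s\cap C_{\gamma+1}.
$$

Then $x=2^{-n}\sum_sx_s\in D(C_\gamma)$ and $z=2^{-n}\sum_sz_s\in C_{\gamma+1}$. Hence $\|x-z\|\ge\varepsilon$, and some $y_{n+1}\in Y_0$ satisfies $\langle y_{n+1},x-z\rangle>\varepsilon/2$. Sufficiently small basic neighbourhoods $U_{s0}$ of $x_s$ and $U_{s1}$ of $z_s$ now give an extension $c'$ of $c$. All the new sets meet $C_\gamma$, so $\operatorname{rk}(c)>\operatorname{rk}(c')\ge\gamma$. This proves the claim.

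In particular, $\theta$ is at most the rank $\rho_\varepsilon$ of the configuration of order $0$. The ordinal $\rho=(\sup_k\rho_{1/k})+1$ has the required property. □

We say that $T:K\to Y$ satisfies the *strong Minty condition* if there are $w\in K$ and $c>0$ such that

$$
\langle Tv,v-w\rangle\ge c\|v-w\|^2,\quad\forall v\in K.\tag{3.1}
$$

If $T$ is continuous, then $w$ is the unique solution of (VIP). Such operators need not be monotone, but they satisfy Definition 2.5 of [3] with $\alpha=c\|\cdot\|^2$.

**Theorem 3.5.** *Let $K$ be a weak Radon–Nikodým set and let $\rho$ be as in Lemma 3.4. For each of the following classes there is a scheme of length $\rho$ which solves all its members:*

(a) *the bounded, monotone, lower hemicontinuous multifunctions $T:K\to2^Y$;*

(b) *the bounded continuous operators $T:K\to Y$ satisfying the strong Minty condition.*

*Proof.* For $k\in\mathbb N$ and $\beta\le\rho$, put

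$$
C^k_\beta=\{x\in K:\langle\tau(q),q-x\rangle\ge1/k\text{ for all }q\text{ asked before round }\beta\}.
$$

In round $\beta<\rho$ ask on $Q_\beta=\bigcup_kD(C^k_\beta)$. Let $N>0$ bound the norms of the values of $T$. If $q\in D(C_\beta^k)$ and $x\in C^k_{\beta+1}$, then $\|q-x\|\ge1/(kN)$. Lemma 3.4 therefore gives

$$
C^k_\rho=\emptyset,\quad\forall k\in\mathbb N.\tag{3.2}
$$

(a) Fix $k$. By (3.2) and compactness, there are asked points $q_1,\dots,q_n$ such that the compact convex set

$$
\big\{\big(\langle\tau(q_i),q_i-x\rangle-1/k\big)_{i\le n}:x\in K\big\}
$$

misses $\mathbb R^n_+$. By separation, there are $p_i\ge0$ with $\sum_ip_i=1$ and

$$
\sum_ip_i\langle\tau(q_i),q_i-x\rangle<1/k,\quad\forall x\in K.
$$

The point $x_k=\sum_ip_iq_i$ can be chosen from the answers alone. For $v\in K$ and $\zeta\in T(v)$, monotonicity gives

$$
\langle\zeta,x_k-v\rangle\le\sum_ip_i\langle\tau(q_i),q_i-v\rangle<1/k .
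$$

Let $\hat x$ be a weak\* cluster point of $(x_k)$. Then $\hat x\in M$, so it is a solution by Lemma 2.4.

(b) Let $w$ and $c$ be as in (3.1). Since $w\notin C_\rho^k$, some asked point $q$ satisfies $c\|q-w\|^2\le\langle Tq,q-w\rangle<1/k$. So $w$ lies in the norm closure $S$ of the asked points. The answers determine $T$ on $S$, and the scheme names the unique point of $S$ which solves (VIP) on $K$. □

The averaging in (a) is not available for pseudomonotone multifunctions. We replace it by a second application of Lemma 3.4.

**Theorem 3.6.** *Let $Y$ be separable and contain no copy of $\ell_1$, and let $K\subseteq Y^*$ be convex and weak\* compact with nonempty norm interior. Then a scheme of countable length solves all pseudomonotone lower hemicontinuous multifunctions $T:K\to2^Y$. One may take the length $\rho\cdot\rho$, with $\rho$ as in Lemma 3.4.*

*Proof.* By Lemma 2.1(b), Lemma 3.4 applies to $K$. If some answer $\tau(q)$ is $0$, then $q$ is a solution and the scheme names it. Assume that this never happens, and write $e(q)=\tau(q)/\|\tau(q)\|$.

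*Step 1: testing a point.* Let $x\in K$, $k\ge2$ and $t=1/k$. The *$k$-test* of $x$ takes $\rho$ rounds. For $\gamma\le\rho$, put

$$
E_\gamma=\{u\in K:\langle e(q),q-u\rangle\ge t\text{ for all }q\text{ asked before round }\gamma\text{ of this test}\}.
$$

In round $\gamma$, ask at $q=x+t(v-x)$ for all $v\in D(E_\gamma)$. We say that $x$ *fails* if $\langle e(q),q-v\rangle>t/2$ for one of these pairs $(v,q)$, and that it *passes* otherwise.

Suppose that $x$ fails because of $(v,q)$. Since $x-q=\frac{t}{1-t}(q-v)$, we have $\langle e(q),x-q\rangle>t^2/2$. Consequently

$$
\langle e(q),q-z\rangle\ge0\ \Longrightarrow\ \|x-z\|>t^2/2.\tag{3.3}
$$

Suppose that $x$ passes. For $v\in D(E_\gamma)$, the corresponding $q$, and $u\in E_{\gamma+1}$, we have $\|v-u\|\ge\langle e(q),v-u\rangle\ge t/2$. Lemma 3.4 gives $E_\rho=\emptyset$. By compactness, there is a finite set $F$ of asked points such that

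$$
\max_{q\in F}\|q-x\|\le\frac{\operatorname{diam}K}{k},\qquad\min_{q\in F}\langle e(q),q-u\rangle<\frac1k,\quad\forall u\in K.\tag{3.4}
$$

*Step 2: the scheme.* Use $\rho$ consecutive blocks of $\rho$ rounds each. For $\beta\le\rho$, let

$$
C_\beta=\{z\in K:\langle e(q),q-z\rangle\ge0\text{ for all }q\text{ asked before block }\beta\}.
$$

These sets contain $M$, so they are nonempty. In block $\beta$, carry out simultaneously the $k$-tests of all $x\in D(C_\beta)$ for all $k\ge2$. Each round involves countably many points.

If for some $k$ all tested points failed the $k$-test, then by (3.3) the family $(C_\beta)_{\beta\le\rho}$ would be a $1/(2k^2)$-chain of length $\rho$. Hence for each $k$ some point $x_k$ passes the $k$-test. Let $F_k$ be a set given by (3.4) for $x_k$. The scheme names the weak\* limit $\hat x$ of a convergent subsequence $(x_{k_j})$.

*Step 3: $\hat x$ is a solution.* By Lemma 2.4, it suffices to show that

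$$
W=\{v\in K:\langle\zeta,\hat x-v\rangle>0\text{ for some }\zeta\in T(v)\}
$$

is empty. Suppose that it is not. By lower hemicontinuity, if $v\in W$ and $u\in K$, then $v+s(u-v)\in W$ for all small $s>0$. Taking $u$ in the interior of $K$, we find an interior point $v_0$ of $K$ which lies in $W$. The same property then shows that $W-v_0$ is absorbing in $Y^*$.

Consider the norm closed sets

$$
W_n=\{u\in K:\langle e(q),q-u\rangle\ge0,\ \forall j\ge n,\ q\in F_{k_j}\}.
$$

Let $u\in W$, and choose $\zeta\in T(u)$ with $\langle\zeta,\hat x-u\rangle>0$. By the first part of (3.4), $\langle\zeta,q-u\rangle>0$ for all $q\in F_{k_j}$ and all large $j$. Then (2.1) shows that $u\in W_n$ for some $n$. Therefore

$$
Y^*=\bigcup_{i,n\in\mathbb N}i\,(W_n-v_0).
$$

By Baire's theorem, some $W_n$ contains a closed ball, with centre $u$ and radius $r>0$, say. Since $\|e(q)\|=1$, we get $\langle e(q),q-u\rangle\ge r$ for all $j\ge n$ and $q\in F_{k_j}$. This contradicts (3.4) as soon as $1/k_j<r$. □

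**Remark 3.7.** Theorem 3.6 covers $\widetilde H$-hemicontinuous pseudomonotone multifunctions $T(x)=H(x,V(x))$ of the kind considered in [3]. It needs no boundedness of $T$, no convexity or compactness of its values, and only one element of $T(q)$ at each asked point $q$.

## 4 Successive Approximation on General Weak\* Compact Convex Sets

All the lower bounds follow one pattern. After a scheme has named $Q_\beta$, we extend a list and answer with its record operator. We make sure that later extensions do not change these answers, and finally close the list at two different points. The two resulting operators give the same run of the scheme, but by Lemma 2.5 they have different unique solutions.

**Proposition 4.1.** *If $K$ is not norm separable, then $\lambda(K)\ge\omega$.*

*Proof.* Every nonempty relatively norm open subset of $K$ contains a homothetic copy of $K$, so it is nonseparable. Consider a scheme with rounds $1,\dots,n$. Put $d=\operatorname{diam}K$, $r_0=d$ and $c_1=1$, and take $z_0\in K$.

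In round $k$, choose $z_k\in K$ outside the norm closure of $Q_k$ with $\|z_k-z_{k-1}\|<r_{k-1}$. Choose $r_k>0$ such that

$$
r_k\le r_{k-1}-\|z_k-z_{k-1}\|,\qquad2r_k\le\operatorname{dist}(z_k,Q_k).
$$

Append the functions $c_k(\langle y,x-z_k\rangle-r_k)$, $y\in B_Y$, answer with the record operator, and put $c_{k+1}=c_kr_k/d\le c_k$.

Now $m\ge c_kr_k=c_{k+1}d$ on $Q_k$, whereas all functions appended later are at most $c_{k+1}d$ on $K$. By Lemma 2.5(b), the answers remain valid. After round $n$, the function $m$ vanishes on the ball with centre $z_n$ and radius $r_n$. Close the list with weight $c_{n+1}$ at either of two distinct points of $K$ in this ball. This again preserves all answers, so the scheme fails for one of the two operators. □

The weights in this proof may tend to zero, so it cannot be continued through limit ordinals. Probability measures allow us to keep them constant.

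Let $\theta$ be a countable ordinal and $\Omega_\theta=\Delta^{\theta+1}$, with points $t=(t_\beta)_{\beta\le\theta}$. This space is homeomorphic to $\Delta$. Fix an injection $\nu:\theta+1\to\mathbb N$. For $s\in\Omega_\theta$, $\beta\le\theta$ and $n\in\mathbb N$, put

$$
F(s,\beta,n)=\{t\in\Omega_\theta:\ t_\gamma|n=s_\gamma|n\text{ whenever }\gamma\le\beta\text{ and }\nu(\gamma)\le n\}.
$$

These sets form a countable family $\mathcal F_\theta$ of clopen sets. The set $F(s,\beta,n)$ depends on $s$ only through $(s_\gamma)_{\gamma\le\beta}$. As $n\to\infty$, it decreases to a subset of $\{t:t_\beta=s_\beta\}$.

**Lemma 4.2.** *Suppose that there are affine functions $u_F(x)=\langle y_F,x\rangle+b_F$, $F\in\mathcal F_\theta$, with $y_F\in Y$ and $\|y_F\|\le L$, such that*

(i) *for each $x\in K$ there is a Borel probability measure $\mu_x$ on $\Omega_\theta$ with $u_F(x)=\mu_x(F)$ for all $F$;*

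(ii) *for each $t\in\Omega_\theta$ there is $x_t\in K$ with $u_F(x_t)=\mathbf 1_F(t)$ for all $F$.*

*Then for every scheme of length $\theta$ on $K$ there are distinct $w,w'\in K$ and record operators $T_w,T_{w'}$ which give the same answers. They satisfy* (2.3), *at $w$ and $w'$ respectively, with $c=1/\operatorname{diam}K$. In particular, $\lambda(K)>\theta$.*

*Proof.* We choose $s_\beta\in\Delta$ in round $\beta$. Since $Q_\beta$ is countable and a probability measure has only countably many atoms, we can arrange that

$$
\mu_q\{t:t_\beta=s_\beta\}=0,\quad\forall q\in Q_\beta .
$$

Append the functions $1-u_{F(s,\beta,n)}$, $n\in\mathbb N$, which involve only the coordinates of $s$ already chosen. Answer with the record operator.

By (i), all functions in the list are at most $1$ on $K$. For $q\in Q_\beta$,

$$
\sup_n\big(1-\mu_q(F(s,\beta,n))\big)=1 .
$$

Thus $m=1$ on $Q_\beta$, and appending any functions that are at most $1$ on $K$ preserves the answers.

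After all rounds, choose $t,t'\in\Omega_\theta$ with $t_\beta=t'_\beta=s_\beta$ for $\beta<\theta$ and $t_\theta\ne t'_\theta$. Put $w=x_t$ and $w'=x_{t'}$. These points are distinct because $t'\notin F(t,\theta,n)$ for large $n$. Every function in the list vanishes at both of them. Close the list at $w$, respectively $w'$, with weight $1/\operatorname{diam}K$. The new functions are at most $1$ on $K$, so Lemma 2.5 completes the proof. □

By (2.2), every asked point $q$ in this construction satisfies $\langle T_wq,q-w\rangle\ge1/2$. So no asked point is even an approximate solution.

**Theorem 4.3.** *Let $Y$ be separable and let $K\subseteq Y^*$ be nonempty, convex and weak\* compact. The following are equivalent:*

(i) *$K$ is a weak Radon–Nikodým set;*

(ii) *there is a countable ordinal $\rho$ with $\lambda(C)\le\rho$ for all nonempty weak\* closed convex sets $C\subseteq K$;*

(iii) *$\lambda(C)<\omega_1$ for each such set $C$;*

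(iv) *some scheme of countable length on $K$ solves all bounded continuous operators $T:K\to Y$ satisfying the strong Minty condition.*

*Proof.* The ordinal of Lemma 3.4 for $K$ also serves for every $C\subseteq K$. Hence (i) implies (ii) and (iv) by Theorem 3.5, and (ii) implies (iii). Assume that (i) fails. We show that (iii) and (iv) fail.

Lemma 2.1(a), applied to functions on $K$, gives a bounded sequence $(y_n)$ in $Y$ and numbers $a<b$. We claim that for every $(v_n)\in[a,b]^{\mathbb N}$ some $x\in K$ satisfies $\langle y_n,x\rangle=v_n$ for all $n$. By compactness, it suffices to solve finitely many of these equations. If the first $p$ of them had no solution in $K$, separation in $\mathbb R^p$ would give numbers $h_n$ with

$$
\sum_{n\le p}h_n(\langle y_n,x\rangle-v_n)<0,\quad\forall x\in K.
$$

This contradicts Lemma 2.1(a) for $I=\{n:h_n>0\}$ and $J=\{n:h_n<0\}$.

Enumerate the clopen subsets of $\Delta$ without repetition as $(F_n)$, and put

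$$
u_{F_n}(x)=\frac{\langle y_n,x\rangle-a}{b-a}.
$$

Let $C$ be the set of $x\in K$ for which $F\mapsto u_F(x)$ is a finitely additive probability on the clopen sets. It is convex and weak\* closed. Each such set function extends to a Borel probability measure on $\Delta$, and by the claim every such measure comes from a point of $C$. Since each $\Omega_\theta$ is homeomorphic to $\Delta$, Lemma 4.2 applies to $C$ for every countable $\theta$. Hence $\lambda(C)=\omega_1$, and (iii) fails.

To disprove (iv), we transfer the operators $T_w$ of Lemma 4.2 from $C$ to $K$. They satisfy

$$
\langle T_wx,x-w\rangle\ge c_1\|x-w\|^2,\qquad\|T_wx\|\le c_2\|x-w\|,
$$

with constants $c_1,c_2>0$ independent of $\theta$ and of the scheme.

Write $\delta(x)=\operatorname{dist}(x,C)$. The norm open sets $\{x:\|x-z\|<2\delta(x)\}$, $z\in C$, cover $Y^*\setminus C$. Averaging the points $z$ by a subordinate partition of unity gives a continuous retraction $r:Y^*\to C$ with $\|x-r(x)\|\le2\delta(x)$.

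Let $R_0$ be the record operator of a list of the functions $\langle y,x\rangle-\max_{z\in C}\langle y,z\rangle$, $y\in B_Y$. For this list, weak\* separation gives $m=\delta$. Define

$$
S_wx=T_w(r(x))+NR_0x,\qquad N=4c_1+4c_2^2/c_1 .
$$

The operator $S_w$ is continuous and bounded on $K$. With $p=\|r(x)-w\|$ and $\delta=\delta(x)$, inequality (2.2) for $R_0$ yields

$$
\langle S_wx,x-w\rangle\ge c_1p^2-2c_2p\delta+\tfrac N2\delta^2\ge\tfrac{c_1}2(p^2+4\delta^2)\ge\tfrac{c_1}4\|x-w\|^2 .
$$

So $S_w$ satisfies the strong Minty condition, and its unique solution is $w$.

A scheme of countable length on $K$ induces one on $C$: when it asks at $q$, ask at $r(q)$ and add $NR_0q$ to the answer, and apply $r$ to its final point. Lemma 4.2, applied to the induced scheme, gives $w\ne w'$ for which $S_w$ and $S_{w'}$ produce the same run of the original scheme. Thus (iv) fails. □

Recall that $\Lambda(Y)$ is the supremum of $\lambda(K)$ over all nonempty weak\* compact convex sets $K\subseteq Y^*$.

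**Theorem 4.4.** *Let $Y$ be a separable Banach space.*

(a) *If $Y^*$ is separable, then $\Lambda(Y)=1$.*

(b) *If $Y^*$ is nonseparable and $Y$ contains no copy of $\ell_1$, then $\omega\le\Lambda(Y)<\omega_1$.*

(c) *If $Y$ contains a copy of $\ell_1$, then $\Lambda(Y)=\omega_1$, and the supremum is attained.*

*Moreover, for every countable ordinal $\theta$ there is a separable space $Y$ containing no copy of $\ell_1$ with $\Lambda(Y)>\theta$.*

*Proof.* Part (a) is Proposition 3.2(b).

In (b), the lower bound is Proposition 4.1 for $K=B_{Y^*}$. Each ball $nB_{Y^*}$ is a weak Radon–Nikodým set, so Theorem 4.3 gives a countable bound $\rho_n$ for its weak\* closed convex subsets. Hence $\Lambda(Y)\le\sup_n\rho_n<\omega_1$.

In (c), $B_{Y^*}$ is not a weak Radon–Nikodým set. Apply Theorem 4.3 and Proposition 3.2(a).

For the last assertion, let $\theta\ge1$ and consider any sequence $F_k=F(s^k,\beta_k,n_k)$ in $\mathcal F_\theta$. Every sequence of ordinals has a nondecreasing subsequence, so we may assume that $(\beta_k)$ and $(n_k)$ are both nondecreasing. For $j<k$, every digit prescribed in $F_j$ is then also prescribed in $F_k$. Hence $F_k\subseteq F_j$ or $F_k\cap F_j=\emptyset$.

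By Ramsey's theorem, a further subsequence is decreasing or pairwise disjoint. Its indicator functions converge pointwise, so they are weakly Cauchy in $C(\Omega_\theta)$ by dominated convergence.

Lemma 2.2 now gives a Banach space $Y$ containing no $\ell_1$, a bounded linear operator $\pi:Y\to C(\Omega_\theta)$, and a bounded family $(y_F)_{F\in\mathcal F_\theta}$ with $\pi y_F=\mathbf 1_F$. Replacing $Y$ by the closed span of this family, we may assume that it is separable. Let $K$ be the image under $\pi^*$ of the probability measures on $\Omega_\theta$. Lemma 4.2 applies with $u_F=\langle y_F,\cdot\rangle$ and gives $\lambda(K)>\theta$. □

In spaces of measures, the usual constraint sets already have the largest possible value of $\lambda$.

**Theorem 4.5.** *Let $\Omega$ be an uncountable compact metric space, let $Y=C(\Omega)$, and let $K\subseteq Y^*$ be a weak\* compact convex set containing all Dirac measures. Then $\lambda(K)=\omega_1$. This applies to the probability measures and to the unit ball.*

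*Proof.* Consider a scheme of countable length $\theta$. Since $\Omega$ contains a Cantor set, we may regard $\Omega_\theta$ as a closed subset of $\Omega$.

In round $\beta$, choose $s_\beta\in\Delta$ so that $A_\beta=\{t\in\Omega_\theta:t_\beta=s_\beta\}$ is $|q|$-null for every $q\in Q_\beta$. Append the functions $1+\langle g,x\rangle$, where $g\in B_Y$ and $g=-1$ on $A_\beta$, and answer with the record operator. All these functions are at most $1+\|x\|$.

Let $q\in Q_\beta$ and $\varepsilon>0$. Choose $g_0\in B_Y$ with $\langle g_0,q\rangle>\|q\|-\varepsilon$, and a continuous $\psi:\Omega\to[0,1]$ with $\psi=1$ on $A_\beta$ and $\int\psi\,d|q|<\varepsilon$. Then $g=(1-\psi)g_0-\psi$ is one of the functions used above, and $\langle g,q\rangle>\|q\|-3\varepsilon$. Hence $m(q)=1+\|q\|$, so the answers are preserved in later rounds.

After all rounds, $m$ vanishes at the Dirac measure of every point of the infinite set $\bigcap_{\beta<\theta}A_\beta$. Close the list with weight $1$ at either of two such measures. The new functions are again at most $1+\|x\|$, so the scheme fails for one of the two operators. Together with Proposition 3.2(a), this gives $\lambda(K)=\omega_1$. □

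**Remark 4.6.** All three cases of Theorem 4.4 occur in the setting $Y=X^*$, $K\subseteq X^{**}$ of [3–5, 13]. One may take for $X$ the James space, the predual of the James tree space [20], and $c_0$, respectively. In particular, there is a weak\* compact convex set in $\ell_\infty$ on which the net of sections used in [3] cannot be replaced by any deterministic adaptive choice of sections of a prescribed countable length, even for bounded continuous monotone operators with unique solutions.

**Remark 4.7.** For operators satisfying the strong Minty condition, Theorem 4.3 settles the question on each individual set, including the dual ball. For monotone operators it concerns a set together with its weak\* closed convex subsets. We do not know whether $\lambda(B_{\ell_\infty})$ itself is countable. Randomized schemes are not covered by our results.
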